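# A golden ratio algorithm for pseudomonotone variational inequalities without continuity, with optimal rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hieu, Cho and Xiao proved that a golden ratio algorithm with self-adaptive stepsizes converges for pseudomonotone Lipschitz variational inequalities, and that it converges linearly under strong pseudomonotonicity. We give a restarted golden ratio algorithm that converges when the operator is discontinuous and multivalued. If the operator is $\nu$-Hölder, $\nu\in[0,1]$, and is either strongly pseudomonotone or monotone with an error bound, the same algorithm has the optimal rate. After $T$ evaluations, the distance to the solution set is $O(T^{-(1+\nu)/(2(1-\nu))})$ for $\nu<1$, and it decreases linearly for $\nu=1$. The algorithm uses no constant of the problem and no target accuracy. We prove a matching lower bound, and we show that the rule of Hieu, Cho and Xiao can converge to a non-solution for every Hölder exponent below one.

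## 1. Introduction

The subject of this paper is the *variational inequality problem*

$$
\text{find } x^*\in\operatorname{dom}g,\ u^*\in F(x^*)\ \text{ with }\ \langle u^*,x-x^*\rangle+g(x)-g(x^*)\ge0\quad\forall x\in\mathbb R^m. \tag{VIP}
$$

Here $g:\mathbb R^m\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, $X$ is the closure of $\operatorname{dom}g$, and $F:X\rightrightarrows\mathbb R^m$ may be multivalued. The solution set $S$ is assumed to be nonempty. A method may evaluate
$$\operatorname{prox}_{tg}(y)=\arg\min_x\{tg(x)+\tfrac12\|x-y\|^2\}$$
and may ask for one arbitrary element of $F(x)$. When $g$ is the indicator $\delta_C$ of a closed convex set, (VIP) is the classical variational inequality. Discontinuous operators arise, for instance, from saddle point problems with a nonsmooth coupling term.

Malitsky [10] introduced the golden ratio algorithm, which needs one operator value and one proximal step per iteration. His adaptive version covers locally Lipschitz operators. Hieu, Cho and Xiao [7] proposed the simpler rule

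$$
\lambda_n=\min\Big\{\lambda_{n-1},\frac{\mu\|x_n-x_{n-1}\|}{\|F(x_n)-F(x_{n-1})\|}\Big\}. \tag{1.1}
$$

For Lipschitz $F$ they obtained convergence under pseudomonotonicity [7, Theorem 3.2] and a linear rate under strong pseudomonotonicity [7, Theorem 3.3]. Alacaoglu, Böhm and Malitsky [1] enlarged the range of the averaging parameter and removed the stepsize cap of [10]. Soe, Tam and Vetrivel [15] found the sharp parameter range, together with an adaptive rule that converges linearly under an error bound. A related single-call method is given in [13]. All these results assume at least local Lipschitz continuity.

Weaker regularity has been treated by other methods. Wang, Liu and Yang [17] analyse a self-adaptive Tseng method for uniformly continuous operators. Bao and Khanh [3] allow multivalued pseudomonotone operators that are lower hemicontinuous. Konnov's combined relaxation methods [9] do cover upper semicontinuous multivalued operators, by means of an inner procedure that finds a separating hyperplane.

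On rates, the closest work is the restarted universal Mirror Prox of Stonyakin et al. [16]. For a $\gamma$-strongly monotone, $\nu$-Hölder operator with constant $L$, it comes within distance $\varepsilon$ of the solution in $O(Q\log(1/\varepsilon))$ iterations, where

$$
Q=\Big(\frac{L}{\gamma\,\varepsilon^{1-\nu}}\Big)^{2/(1+\nu)}. \tag{1.2}
$$

It takes $\gamma$, $\varepsilon$ and a bound on the initial distance as inputs. For convex minimization, parameter-free restarts without logarithmic overhead were recently obtained by Wu and Grimmer [18].

We propose one algorithm with the following properties.

1. It converges for pseudomonotone upper semicontinuous operators with compact convex values (Theorem 2.6). This removes the Lipschitz condition from the convergence theorem of [7].
2. It needs $O(Q)$ evaluations for $\nu<1$, and $O((L/\gamma)\log(1/\varepsilon))$ for $\nu=1$ (Theorem 3.2). Compared with [16], the three inputs above are not needed, the factor $\log(1/\varepsilon)$ disappears for $\nu<1$, and strong monotonicity is weakened to strong pseudomonotonicity or to monotonicity with an error bound. These orders are optimal (Example 4.2).
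3. Applied to $F/\|F\|$, it converges weakly in Hilbert spaces for continuous quasimonotone operators whose dual problem is solvable (Theorem 2.7). The weak continuity type conditions and uniform continuity used in [5, 17] are not needed.

To our knowledge, no earlier method has the second property, let alone the first two together. Our algorithm differs from that of [7], and Example 4.1 shows that a change is necessary.

Several ingredients are borrowed. The one-step energy estimate is Malitsky's [10]. The slack in the stepsize test comes from universal methods [12, 16]. Restarting at an average under an error bound appears in [2], and estimating a radius from the distance travelled is in the spirit of [8]. The new element is a coupling of slack, radius and stage length in which the errors caused by discontinuity are paid for by the progress made at restarts.

Section 2 presents the algorithm and its convergence, Section 3 its rate, and Section 4 the two examples.

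## 2. A golden ratio algorithm without continuity

Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^{-1}+\varphi^{-2}=1$. The algorithm runs in stages. Stage $k$ has a centre $w_k$, a radius $r_k$, a stepsize $\lambda_k$ and a length $N_k$.

**Algorithm 2.1** (Restarted golden ratio algorithm).

**Initialization:** Take $w_0\in\operatorname{dom}g$, $r_0>0$, $\lambda_0>0$ and $N_0=100$.

**Stage $k$:** Write $(w,r,\lambda,N)=(w_k,r_k,\lambda_k,N_k)$. Put $x_0=\bar x_1=w$, take $u_0\in F(w)$, and compute
$$x_1=\operatorname{prox}_{(\lambda/\varphi)g}\big(w-(\lambda/\varphi)u_0\big).$$
For $n=1,\dots,N$, do the following.

*Step 1.* Take $u_n\in F(x_n)$ and test whether
$$
\lambda\|u_n-u_{n-1}\|\le\frac\varphi2\Big(\|x_n-x_{n-1}\|^2+\frac{r^2}{10N}\Big)^{1/2}. \tag{2.1}
$$
If the test fails, the stage is *rejected*. Start the next stage with $(w,\,r,\,\lambda/2,\,2N)$.

*Step 2.* Compute
$$
x_{n+1}=\operatorname{prox}_{\lambda g}(\bar x_n-\lambda u_n),\qquad \bar x_{n+1}=\frac{(\varphi-1)x_{n+1}+\bar x_n}{\varphi}.
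$$

*Step 3.* If $\|\bar x_{n+1}-w\|^2+\|\bar x_{n+1}-x_n\|^2>r^2$, the stage is *escaping*. Start the next stage with $\big(\tfrac12(w+\bar x_{n+1}),\,2r,\,2\lambda,\,N\big)$.

If neither event occurs for any $n\le N$, the stage is *complete*. Start the next stage with $\big(\frac1N\sum_{n=1}^N\bar x_{n+1},\,r/2,\,\lambda,\,N\big)$.

All points lie in $\operatorname{dom}g$. An iteration uses one operator value and one proximal step, and only a fixed number of vectors is stored. Rejection is a form of backtracking, and our bounds count all the work it discards.

Define
$$\tau_k=N_k\lambda_k/\varphi^2,\qquad \sigma_k=r_k/\tau_k.$$
These quantities change as follows.

| Stage $k$ | $r_{k+1}$ | $\tau_{k+1}$ | $\sigma_{k+1}$ |
|---|---|---|---|
| rejected | $r_k$ | $\tau_k$ | $\sigma_k$ |
| escaping | $2r_k$ | $2\tau_k$ | $\sigma_k$ |
| complete | $r_k/2$ | $\tau_k$ | $\sigma_k/2$ |

We use two conditions.

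**(UC)** $F$ has nonempty convex values and a closed graph, and is bounded on bounded subsets of $X$.

**(PC)** $\langle u,x-x^*\rangle+g(x)-g(x^*)\ge0$ for all $x^*\in S$, $x\in\operatorname{dom}g$ and $u\in F(x)$.

Condition (UC) says that $F$ is upper semicontinuous with nonempty compact convex values. It holds for continuous maps and for maximal monotone operators defined on all of $\mathbb R^m$. Condition (PC) holds if $F$ is monotone, or if $g=\delta_C$ and $F$ is pseudomonotone.

**Remark 1.** In [7], pseudomonotonicity is imposed on $F$ alone, but what the proof needs is (PC). For general $g$ the condition has to involve $g$. For example, $F(x)=2-\tanh x$ is Lipschitz and pseudomonotone on $\mathbb R$. With $g(x)=-2x$, the only solution is $0$. Yet the iteration $x_{n+1}=\bar x_n+\lambda_n\tanh x_n$ of [7], started from $x_1=\bar x_0=1$, stays in $[1,\infty)$.

### 2.1. The convergence of Algorithm 2.1

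Within a stage, put $\Psi_n(z)=\langle u_n,x_n-z\rangle+g(x_n)-g(z)$. The next three lemmas hold in any Hilbert space and for arbitrary vectors $u_n$.

**Lemma 2.2.** *If (2.1) holds at the indices $1,\dots,n$ of a stage, then for all $z\in\operatorname{dom}g$,*
$$
\|\bar x_{n+1}-z\|^2+\frac12\|\bar x_{n+1}-x_n\|^2+\frac{2\lambda}{\varphi^2}\sum_{i=1}^n\Psi_i(z)\le\|w-z\|^2+\frac{r^2}{32}. \tag{2.2}
$$

*Proof.* Recall that $p=\operatorname{prox}_{tg}(y)$ if and only if $\langle p-y,z-p\rangle\ge t(g(p)-g(z))$ for all $z$ [4, Proposition 12.26]. Hence, for $1\le i\le n$,
$$
\begin{aligned}
\langle x_{i+1}-\bar x_i+\lambda u_i,\,z-x_{i+1}\rangle&\ge\lambda(g(x_{i+1})-g(z)),\\
\langle\varphi(x_i-\bar x_i)+\lambda u_{i-1},\,x_{i+1}-x_i\rangle&\ge\lambda(g(x_i)-g(x_{i+1})).
\end{aligned}
$$
For $i\ge2$, the second line uses $x_i-\bar x_{i-1}=\varphi(x_i-\bar x_i)$. For $i=1$, it follows from the definition of $x_1$. Adding the two lines gives
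$$
\lambda\Psi_i(z)\le\langle x_{i+1}-\bar x_i,z-x_{i+1}\rangle+\varphi\langle x_i-\bar x_i,x_{i+1}-x_i\rangle+\lambda\langle u_i-u_{i-1},x_i-x_{i+1}\rangle .
$$
Since $\bar x_{i+1}=\bar x_i+\varphi^{-2}(x_{i+1}-\bar x_i)$ and $2-\varphi^{-2}=\varphi$, we have
$$
\begin{aligned}
2\langle x_{i+1}-\bar x_i,z-x_{i+1}\rangle&=\varphi^2\big(\|\bar x_i-z\|^2-\|\bar x_{i+1}-z\|^2\big)-\varphi\|x_{i+1}-\bar x_i\|^2,\\
2\varphi\langle x_i-\bar x_i,x_{i+1}-x_i\rangle&=\varphi\big(\|x_{i+1}-\bar x_i\|^2-\|x_i-\bar x_i\|^2-\|x_{i+1}-x_i\|^2\big).
\end{aligned}
$$
By (2.1) and Young's inequality,
$$
2\lambda\langle u_i-u_{i-1},x_i-x_{i+1}\rangle\le\frac\varphi2\Big(\|x_i-x_{i-1}\|^2+\frac{r^2}{10N}+\|x_{i+1}-x_i\|^2\Big).
$$
Therefore
$$
\begin{aligned}
&\varphi^2\|\bar x_{i+1}-z\|^2+\frac\varphi2\|x_{i+1}-x_i\|^2+\varphi\|x_i-\bar x_i\|^2+2\lambda\Psi_i(z)\\
&\qquad\le\varphi^2\|\bar x_i-z\|^2+\frac\varphi2\|x_i-x_{i-1}\|^2+\frac{\varphi r^2}{20N}.
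\end{aligned}
$$
Sum over $i\le n$. Because $x_0=\bar x_1$, the initial term $\frac\varphi2\|x_1-x_0\|^2$ is absorbed by half of $\varphi\|x_1-\bar x_1\|^2$. We obtain
$$
\varphi^2\|\bar x_{n+1}-z\|^2+\frac\varphi2\big(\|x_{n+1}-x_n\|^2+\|x_n-\bar x_n\|^2\big)+2\lambda\sum_{i=1}^n\Psi_i(z)\le\varphi^2\|w-z\|^2+\frac{\varphi r^2}{20}.
$$
Finally, $\bar x_{n+1}-x_n=\varphi^{-2}(x_{n+1}-x_n)+\varphi^{-1}(\bar x_n-x_n)$. By convexity, the sum in parentheses is at least $\varphi\|\bar x_{n+1}-x_n\|^2$. Divide by $\varphi^2$ and use $20\varphi>32$. ∎

**Lemma 2.3.** *Let $z\in\operatorname{dom}g$ satisfy $\Psi_n(z)\ge0$ throughout stage $k$, and put $E_k(z)=\|w_k-z\|^2+r_k^2/16$. A rejected stage leaves $E_k(z)$ unchanged. For any other stage,*
$$E_{k+1}(z)\le E_k(z)-r_k^2/64. \tag{2.3}$$
*For an escaping stage, moreover,*
$$\|w_{k+1}-z\|^2\le\|w_k-z\|^2-\tfrac{15}{64}r_k^2. \tag{2.4}$$

*Proof.* The rejected case is clear. If the stage escapes at index $n$, then (2.2) gives
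$$
\begin{aligned}
\|w_{k+1}-z\|^2&=\tfrac12\|w-z\|^2+\tfrac12\|\bar x_{n+1}-z\|^2-\tfrac14\|\bar x_{n+1}-w\|^2\\
&\le\|w-z\|^2+\tfrac{r^2}{64}-\tfrac14\big(\|\bar x_{n+1}-x_n\|^2+\|\bar x_{n+1}-w\|^2\big).
\end{aligned}
$$
The condition of Step 3 now yields (2.4). The radius term of $E_k$ grows by $12r^2/64$, so (2.3) follows.

If the stage is complete, then (2.2) and convexity give $\|w_{k+1}-z\|^2\le\|w-z\|^2+2r^2/64$. The radius term decreases by $3r^2/64$, and (2.3) follows again. ∎

**Lemma 2.4.** *Let stage $k$ be complete and put $\hat x_k=\frac1N\sum_{n=1}^Nx_n$. Then*
$$\|x_n-w_k\|\le\sqrt2\,r_k\quad(1\le n\le N),\qquad\|w_{k+1}-\hat x_k\|\le0.041\,r_k, \tag{2.5}$$
$$\frac1N\sum_{n=1}^N\Psi_n(z)\le\sigma_k\Big(\|w_k-z\|+\frac{r_k}{64}\Big)\qquad\forall z\in\operatorname{dom}g. \tag{2.6}$$

*Proof.* The stage does not escape, so $\|\bar x_{n+1}-w\|\le r$ and $\|x_n-w\|\le\sqrt2r$ for $1\le n\le N$. For $n\ge2$ we have $x_n-\bar x_n=\varphi(\bar x_n-\bar x_{n-1})$. Hence
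$$
N(\hat x_k-w_{k+1})=(x_1-w)+\varphi(\bar x_N-w)-(\bar x_{N+1}-w).
$$
The right side has norm at most $(\sqrt2+\varphi+1)r\le4.1r$. Since $N\ge100$, this proves (2.5).

For (2.6), take $n=N$ in (2.2), use $\|w-z\|^2-\|\bar x_{N+1}-z\|^2\le2r\|w-z\|$, and divide by $2\tau_k$. ∎

**Lemma 2.5.** *Assume (UC) and (PC). Then $\{w_k\}$ is bounded, infinitely many stages are complete, $r_k\to0$ and $\sigma_k\to0$. If $\{\lambda_k\}$ is bounded, then so is the set of all points at which $F$ is evaluated.*

*Proof.* Fix $x^*\in S$, with $u^*$ as in (VIP). By Lemma 2.3, $E_k(x^*)$ is non-increasing, so $\{w_k\}$ and $\{r_k\}$ are bounded.

If $F$ is evaluated at $x_n$ with $n\ge2$, then $\bar x_{n-1}$ and $\bar x_n$ lie within $r$ of $w$. Thus $\|x_n-w\|\le(1+2\varphi)r$. Also, $x^*=\operatorname{prox}_{tg}(x^*-tu^*)$ for all $t>0$, so nonexpansiveness gives
$$\|x_1-x^*\|\le\|w-x^*\|+\lambda\|u_0-u^*\|.$$
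Together with (UC), this proves the last assertion.

Suppose that all stages from some index on are rejected. Then $r$ and $\tau$ are eventually constant and $\lambda_k\to0$. By what was just shown, there is $M$ with $\|u_n-u_{n-1}\|\le M$ in all stages. The left side of (2.1) is at most $\lambda M$, and the right side is at least $\frac r2\sqrt{\lambda/(10\tau)}$. So the test holds for small $\lambda$, a contradiction.

Thus infinitely many stages are not rejected, and by (2.3) the sum of $r_k^2$ over them is finite. Rejection keeps the radius, so $r_k\to0$. Only complete stages reduce the radius, so there are infinitely many of them. Finally, $\sigma_k\le r_k/\tau_0\to0$. ∎

We can now prove the first main result.

**Theorem 2.6.** *Assume (UC) and (PC). For any initial data and any choice of the elements $u_n$, the sequence $\{w_k\}$ of Algorithm 2.1 converges to a solution of (VIP).*

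*Proof.* For a complete stage, put $\hat u_k=\frac1N\sum_{n=1}^Nu_n$. By (2.5) and (UC), there is $M$ with $\|u_n\|\le M$ in all complete stages. Choose a subsequence of complete stages along which $w_k\to p\in X$ and $\hat u_k\to u$. By (2.5), the points $x_1,\dots,x_N$ of these stages tend to $p$ uniformly, and $\hat x_k\to p$.

Let $\epsilon>0$, and let $\mathbb B$ be the closed unit ball. By upper semicontinuity, all the vectors $u_n$ of these stages eventually lie in the closed convex set $F(p)+\epsilon\mathbb B$. Then so do $\hat u_k$ and $u$. Since $\epsilon$ is arbitrary, $u\in F(p)$.

For $z\in\operatorname{dom}g$, the estimates (2.5), (2.6) and the convexity of $g$ give
$$
\langle\hat u_k,w_k-z\rangle+g(\hat x_k)-g(z)\le\sqrt2Mr_k+\sigma_k\big(\|w_k-z\|+r_k/64\big).
$$
The right side tends to zero. Lower semicontinuity yields $\langle u,p-z\rangle+g(p)-g(z)\le0$. Hence $p\in\operatorname{dom}g$ and $p\in S$.

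By (PC) and Lemma 2.3, $E_k(p)$ is non-increasing. It tends to zero along the subsequence, and therefore along the whole sequence. ∎

**Remark 2.** By (2.2) with $z=p$, the inner iterates that pass the test (2.1) also converge to $p$. If $F$ is $L$-Lipschitz, the test holds whenever $\lambda\le\varphi/(2L)$. Then $\lambda_k\ge\min\{\lambda_0,\varphi/(4L)\}$, so the stepsizes stay away from zero, as they do in [7].

### 2.2. Weak convergence in Hilbert spaces

Since continuity is not required, the algorithm can be run on the directions of $F$. Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $g=\delta_C$. Let $F:H\to H$ be continuous and *quasimonotone*, that is,
$$\langle F(x),y-x\rangle>0\ \Longrightarrow\ \langle F(y),y-x\rangle\ge0\qquad\forall x,y\in H.$$
Put $S_D=\{p\in C:\langle F(z),z-p\rangle\ge0\ \forall z\in C\}$. Letting $z\to p$ along segments shows that $S_D\subset S$. Equality holds if $F$ is pseudomonotone.

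**Theorem 2.7.** *In this setting, assume $S_D\ne\emptyset$. Run Algorithm 2.1 with $u_n=F(x_n)/\|F(x_n)\|$, and stop if $F(x_n)=0$. Then either the algorithm stops at a solution, or the centres of the complete stages converge weakly to a point of $S_D$.*

*Proof.* Suppose that it does not stop. Lemma 2.3 applies to every $z\in S_D$. Since $\|u_n-u_{n-1}\|\le2$, the last two paragraphs of the proof of Lemma 2.5 apply as well. So infinitely many stages are complete, $r_k,\sigma_k\to0$, and $\lim_k\|w_k-z\|$ exists for each $z\in S_D$.

Let $w_k\rightharpoonup p\in C$ along a subsequence of complete stages. Fix $z\in C$ and put $t_k=\sigma_k(\|w_k-z\|+r_k)$, so that $t_k\to0$. By (2.6), stage $k$ contains a pair $(y_k,v_k)=(x_n,u_n)$ with $\langle v_k,y_k-z\rangle<t_k$.

We use the perturbation argument found in [5, 17]. For $z_k=z+t_kv_k$ we have $\langle F(y_k),z_k-y_k\rangle>0$, and hence $\langle F(z_k),z_k-y_k\rangle\ge0$. Now $z_k\to z$ and $F(z_k)\to F(z)$ strongly, while $y_k\rightharpoonup p$ by (2.5). Thus $\langle F(z),z-p\rangle\ge0$, and so $p\in S_D$.

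Opial's lemma [4] states that a sequence converges weakly to a point of a nonempty set if its distance to each point of the set converges and all its weak sequential cluster points lie in the set. This finishes the proof. ∎

## 3. The convergence rate of Algorithm 2.1

We return to $\mathbb R^m$. We assume (UC) and a local Hölder condition with exponent $\nu\in[0,1]$.

**(HC)** For each bounded $\Omega\subset\operatorname{dom}g$ there is $L_\Omega>0$ such that $\|u-v\|\le L_\Omega\|x-y\|^\nu$ for all $x,y\in\Omega$, $u\in F(x)$, $v\in F(y)$.

We set $0^0=1$, so for $\nu=0$ this condition already follows from (UC).

Write $d_k=\operatorname{dist}(w_k,S)$. We also assume one of the following two conditions, with some $\gamma>0$.

**(SP)** There is $x^\dagger\in S$ such that $\langle u,x-x^\dagger\rangle+g(x)-g(x^\dagger)\ge\gamma\|x-x^\dagger\|^2$ for all $x\in\operatorname{dom}g$ and $u\in F(x)$.

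**(EB)** $F$ is monotone, $A=F+\partial g$ is maximal monotone, and $\gamma\operatorname{dist}(x,S)\le\|v\|$ whenever $v\in A(x)$ and $\|x-P_Sw_0\|\le2d_0+r_0$.

Condition (SP) follows from strong monotonicity, and from strong pseudomonotonicity when $g=\delta_C$. It forces $S=\{x^\dagger\}$. Condition (EB) allows many solutions. By Robinson's theorem [14], it holds for some $\gamma$ when $F$ is affine and monotone and $g$ is polyhedral. Each of the two conditions implies (PC).

Put $\eta_k=\sigma_k/\gamma$. We assume that
$$\max\{d_0,r_0\}\le\eta_0. \tag{3.1}$$

**Remark 3.** Condition (3.1) does not restrict the initial data. It holds once $\gamma$ is small enough, and decreasing $\gamma$ preserves (SP) and (EB).

Under (SP), it can be guaranteed for the true, unknown $\gamma$. Take distinct points $w_0,w'$ and vectors $v_0\in(F+\partial g)(w_0)$, $v'\in(F+\partial g)(w')$. Such a vector is available at any output of a proximal step. Set
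$$r_0=\|w_0-w'\|,\qquad\lambda_0=\frac{\varphi^2r_0}{100(\|v_0\|+\|v'\|)},$$
so that $\sigma_0=\|v_0\|+\|v'\|$. By (SP), $\|v\|\ge\gamma\|x-x^\dagger\|$ for all $v\in(F+\partial g)(x)$. This gives (3.1).

The next lemma shows that $\sigma_k/\gamma$ controls both the error and the radius, although the algorithm does not know $\gamma$.

**Lemma 3.1.** *Assume (UC), (3.1), and (SP) or (EB). Then for all $k$,*
$$d_k\le400\,\eta_k,\qquad r_k\le2000\,\eta_k.$$
*In particular, $\tau_k\le2000/\gamma$.*

*Proof.* We use induction, starting from (3.1). A rejected stage changes none of these quantities.

If stage $k$ is escaping, then $\eta_{k+1}=\eta_k$. Inequality (2.4) with $z=P_Sw_k$ gives $d_{k+1}\le d_k$ and $r_k\le8d_k/\sqrt{15}$. Hence $r_{k+1}\le5d_k\le2000\eta_{k+1}$.

Now let stage $k$ be complete. Both $r_k$ and $\eta_k$ are halved, so only $d_{k+1}$ has to be estimated. We claim that some $z\in\operatorname{dom}g$ satisfies
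$$
\frac1N\sum_{n=1}^N\Psi_n(z)\ge\gamma\|\hat x_k-z\|^2,\qquad\operatorname{dist}(z,S)\le\|\hat x_k-z\|. \tag{3.2}
$$
Under (SP), take $z=x^\dagger$ and use the convexity of the squared norm.

Under (EB), take $z=(I+\gamma^{-1}A)^{-1}\hat x_k$, so that $v=\gamma(\hat x_k-z)\in A(z)$. Monotonicity of $F$ and the subgradient inequality give $\Psi_n(z)\ge\langle v,x_n-z\rangle$. Averaging proves the first part of (3.2). For $x^*=P_Sw_0$, the Cauchy–Schwarz inequality, (2.2) and Lemma 2.3 give
$$
\|x_n-x^*\|^2\le3\big(\|\bar x_{n+1}-x^*\|^2+\tfrac12\|\bar x_{n+1}-x_n\|^2\big)\le3E_0(x^*)\le(2d_0+r_0)^2.
$$
The resolvent is nonexpansive and fixes $x^*$, so $\|z-x^*\|\le\|\hat x_k-x^*\|\le2d_0+r_0$. The error bound therefore applies at $z$ and proves the second part.

Put $s=\|\hat x_k-z\|$. By (3.2), (2.6), (2.5) and the induction hypothesis,
$$s^2\le\eta_k\big(s+\tfrac32r_k\big)\le\eta_k(s+3000\eta_k).$$
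Hence $s\le56\eta_k$. Using (2.5) and (3.2) once more,
$$d_{k+1}\le0.041r_k+2s\le(82+112)\eta_k\le400\eta_{k+1}.\qquad∎$$

By Lemma 3.1, the stepsizes $\lambda_k\le\varphi^2\tau_k/100$ are bounded. By Lemma 2.5, all evaluation points lie in one bounded set $\Omega$. We write $L=L_\Omega$.

**Theorem 3.2.** *Assume (UC), (HC), (3.1), and (SP) or (EB). For $0<\varepsilon\le\eta_0$, let $Q$ be given by (1.2), and put*
$$K=\log_2\frac{2000\eta_0}{r_0},\qquad\ell=\Big\lceil\log_2\frac{400\eta_0}{\varepsilon}\Big\rceil .$$
*There is an absolute constant $c$ such that, after at most*
$$
c\Big[\Big(\min\Big\{K,\frac1\nu\Big\}+\min\Big\{\ell,\frac1{1-\nu}\Big\}\Big)Q+K+\ell\Big] \tag{3.3}
$$
*operator values and proximal steps, the current centre and all later centres are within distance $\varepsilon$ of $S$. Here $1/0=+\infty$.*

*Proof.* Let stage $k^*$ be the one that follows the $\ell$-th complete stage. For $k\ge k^*$, Lemma 3.1 gives $d_k\le400\cdot2^{-\ell}\eta_0\le\varepsilon$. Stage $k$ uses at most $N_k+1\le2N_k$ evaluations of each kind, so it suffices to bound $\sum_{k<k^*}N_k$.

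Define
$$Q_k=\big(11L\,\tau_k^{\nu}\sigma_k^{\nu-1}\big)^{2/(1+\nu)}.$$
This sequence is non-decreasing. An escaping stage multiplies it by at least $2^\nu$, and a complete stage by at least $2^{1-\nu}$. For $k<k^*$ we have $\tau_k\le2000/\gamma$ and $\sigma_k>\gamma\varepsilon/400$, so
$$Q_k\le\bar Q:=22000^2\,Q.$$

We claim that a rejected stage has $N_k<Q_k$. Put $\delta=r/\sqrt{10N}$ and $h=\|x_n-x_{n-1}\|$. By (HC),
$$\|u_n-u_{n-1}\|\le L(h^2+\delta^2)^{\nu/2}\le L\delta^{\nu-1}(h^2+\delta^2)^{1/2}.$$
So the failure of (2.1) implies $\lambda L\delta^{\nu-1}>\varphi/2$. Substituting $\lambda=\varphi^2\tau_k/N$ and $r=\tau_k\sigma_k$ gives
$$N^{(1+\nu)/2}<2\varphi\sqrt{10}\,L\tau_k^\nu\sigma_k^{\nu-1}.$$
Since $2\varphi\sqrt{10}<11$, the claim follows. The length changes only upon rejection, so by induction
$$N_k\le\max\{100,2Q_k\}\qquad\text{for all }k.$$

We now sum over $k<k^*$, treating each kind of stage separately. We use $1-2^{-t}\ge t/2$ for $t\in[0,1]$.

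* The lengths of successive rejected stages double and stay below $\bar Q$. Their sum is at most $2\bar Q$.
* Each escaping stage doubles $\tau_k$, and $\tau_k\le2000/\gamma=2^K\tau_0$. So the whole run has at most $K$ escaping stages. The lengths of those before $k^*$ sum to at most $100K+2\bar Q\min\{K,2/\nu\}$.
* There are $\ell$ complete stages before $k^*$. Their lengths sum to at most $100\ell+2\bar Q\min\{\ell,2/(1-\nu)\}$.

Both minima in (3.3) are at least $1$, so adding these bounds gives (3.3). ∎

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, let $w(T)$ be the current centre after $T$ operator values.*

*(i) If $0\le\nu<1$, there is a constant $c_\nu$, depending only on $\nu$, such that*
$$\limsup_{T\to\infty}\ T^{\frac{1+\nu}{2(1-\nu)}}\operatorname{dist}(w(T),S)\le c_\nu\Big(\frac L\gamma\Big)^{\frac1{1-\nu}}.$$

*(ii) If $\nu=1$, then $O\big((1+L/\gamma)\ell+K\big)$ evaluations suffice for accuracy $\varepsilon$. In particular, the convergence is R-linear.*

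*Proof.* Part (ii) is (3.3) with $\nu=1$. For (i), the whole run has finitely many escaping stages, so their total cost is bounded independently of $\varepsilon$. Also $Q\to\infty$ and $\ell=o(Q)$ as $\varepsilon\to0$. For small $\varepsilon$, the preceding proof therefore bounds the cost by an absolute multiple of $Q/(1-\nu)$. Solving for $\varepsilon$ gives (i). ∎

**Remark 4.** For $\nu=0$ we obtain $\operatorname{dist}(w(T),S)^2=O(1/T)$ with no continuity and with $\gamma$ unknown. The rate stated for the diminishing stepsizes of [7, Remark 1] is $O(T^{-(1-p)})$ with $0<p<1$, and it assumes Lipschitz continuity.

## 4. Two examples

**Example 4.1** (The rule (1.1) fails for Hölder operators). *Let $\nu\in(0,1)$ and $\mu\in(0,\varphi/2)$. There are a strongly monotone $F:\mathbb R\to\mathbb R$ satisfying (HC), and initial data, for which Algorithm 3.1 of [7] with $g=0$ converges to a non-solution.*

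That algorithm combines (1.1) with
$$\bar x_n=\frac{(\varphi-1)x_n+\bar x_{n-1}}{\varphi},\qquad x_{n+1}=\bar x_n-\lambda_nF(x_n).$$
Let $q=\varphi^{-1/(1-\nu)}<1/\varphi$, $x_n=q^n$ and $h_n=x_{n-1}-x_n$. Starting from $p_0=5$ and $u_0=1$, define
$$
p_n=\frac{p_{n-1}}\varphi+h_{n+1},\qquad u_n=\frac{p_n}{p_n+\mu h_n}\,u_{n-1},
$$
and put $\lambda_n=p_n/u_n$ for $n\ge0$. Then $p_n\ge5\varphi^{-n}$, so $\sum h_n/p_n<\infty$. Hence $u_n$ decreases to a limit $u_\infty>0$. Moreover,
$$
u_{n-1}-u_n=\frac{\mu h_n}{\lambda_n},\qquad
\frac{\lambda_n}{\lambda_{n-1}}=\frac1\varphi+\frac{(q+\mu)h_n}{p_{n-1}}\le\frac1\varphi+\frac{q+\mu}5<1. \tag{4.1}
$$

Set $F(x_n)=u_n$ and $F(0)=u_\infty$. Interpolate linearly between consecutive points $x_n$, and extend $F$ continuously outside $[0,1]$ with slope $1$.

On $[x_n,x_{n-1}]$ the slope is $\mu/\lambda_n\ge\mu/5$, so $F$ is strongly monotone. At a point $x$ of this interval, the slope is also at most $\mu\varphi^n/5\le\varphi^{n-1}=x_{n-1}^{\nu-1}\le x^{\nu-1}$. Integration gives $|F(x)-F(y)|\le|x-y|^\nu/\nu$ on $[0,1]$, and (HC) follows.

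Start the algorithm from $x_0$, $x_1$, $\bar x_0=x_1+p_0$ and $\lambda_0=5$. By (4.1) and induction, the rule (1.1) selects $\lambda_n$, and
$$\bar x_n=x_n+p_{n-1}/\varphi=x_{n+1}+p_n.$$
So the iterates are exactly $q^n$. They converge to $0$, whereas $F(0)>0$.

**Example 4.2** (The rates are optimal). *Let $\nu\in[0,1)$, $L,\gamma>0$, $T\ge1$ and $m\ge3T+1$. Consider any deterministic method that uses $T$ operator values. There is an instance in which $g$ is the indicator of a ball, $F$ is $\gamma$-strongly monotone and $\nu$-Hölder with constant $L$ on that ball, and the output $x_{\rm out}$ satisfies*
$$
\|x_{\rm out}-x^\dagger\|\ge\frac16\Big(\frac L{4\gamma}\Big)^{\frac1{1-\nu}}T^{-\frac{1+\nu}{2(1-\nu)}}. \tag{4.2}
$$

We use the resisting oracle technique of [11], with a nonsymmetric analogue of the smoothed maximum in [6]. Put
$$\delta=\big(L/(4\gamma T)\big)^{1/(1-\nu)},\qquad a=T\delta.$$
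Let $\Delta$ be the unit simplex of $\mathbb R^{2T}$, and define the matrix $B$ by $(Bv)_i=v_1+\dots+v_i$. Then $\langle Bv,v\rangle\ge\frac12\|v\|^2$. So for each $y\in\mathbb R^{2T}$ there is a unique $v(y)\in\Delta$ with
$$\langle\delta Bv(y)+y,\,v'-v(y)\rangle\ge0\qquad\forall v'\in\Delta.$$
Equivalently, $v(y)$ is supported on the smallest coordinates of $\delta Bv(y)+y$. Adding the inequalities for $y$ and $y'$ gives
$$-\langle v(y)-v(y'),y-y'\rangle\ge\tfrac\delta2\|v(y)-v(y')\|^2. \tag{4.3}$$

For a matrix $U$ with orthonormal columns $e_1,\dots,e_{2T}\in\mathbb R^m$, define
$$F(x)=\gamma\big(x-aU\,v(U^\top x)\big),\qquad C=\{x:\|x\|\le a\}.$$
By (4.3), $F$ is $\gamma$-strongly monotone. Take two points of $C$ at distance $s$. Their values of $v$ differ by at most $\min\{2,2s/\delta\}\le2(s/\delta)^\nu$. Also $s\le2a(s/\delta)^\nu$, because $s\le2a$ and $\delta\le2a$. So their values of $F$ differ by at most $4\gamma a\delta^{-\nu}s^\nu=Ls^\nu$.

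Let $q=a/(a+\delta)$, and let $v^*\in\Delta$ have coordinates proportional to $q^i$. All coordinates of $\delta Bv^*+av^*$ are equal, so $v(av^*)=v^*$. Thus $x^\dagger=aUv^*\in C$ is a zero of $F$, and $\|x^\dagger\|\ge a/\sqrt{2T}$.

Suppose that $y_i=0$ for all $i\ge j$. For $i>j$, coordinate $i$ of $\delta Bv(y)+y$ exceeds coordinate $i-1$ by $\delta v_i(y)$. The support condition then forces $v_i(y)=0$.

Now build $U$ while the method runs. For $j\le T$, choose $e_j$ orthogonal to the earlier columns and to the first $j$ query points. Choose $e_{T+1},\dots,e_{2T}$ orthogonal to the earlier columns, to all query points and to $x_{\rm out}$. This is possible because $m\ge3T+1$. By the previous paragraph, the answer to query $j$ depends only on $e_1,\dots,e_j$, so the construction is consistent.

The last $T$ coordinates of $v^*$ carry the fraction $q^{2T}/(1+q^{2T})$ of $\|v^*\|^2$. Since $q^T=(1+1/T)^{-T}\ge1/e$, we obtain
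$$
\|x_{\rm out}-x^\dagger\|\ge\frac{q^T}{\sqrt2}\|x^\dagger\|\ge\frac{\delta\sqrt T}{2e}, \tag{4.4}
$$
which implies (4.2).

For $\nu=1$ and $L>\gamma$, take any $a>0$ and $\delta=2a\gamma/(L-\gamma)$. Then $F$ is $L$-Lipschitz, and the first inequality of (4.4) holds with $q=(L-\gamma)/(L+\gamma)$. This recovers the familiar lower bound of order $(L/\gamma)\log(1/\varepsilon)$ for large $L/\gamma$.

## 5. Conclusions

A golden ratio algorithm with a slack in its stepsize test and a radius-based restart converges for pseudomonotone variational inequalities with discontinuous, multivalued operators. Under strong pseudomonotonicity, or monotonicity with an error bound, it has the optimal dimension-free order of complexity for every Hölder exponent in $[0,1]$, without knowing the exponent, the Hölder constant, the modulus or the accuracy.

The absolute constants are large and have not been optimized, and we have not tested the method numerically. At $\nu=0$, the non-asymptotic bound (3.3) contains the factor $K$, which is logarithmic in the initial data and independent of $\varepsilon$. We do not know whether it can be removed.
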